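# Coded Caching With Arbitrary User Profiles: The Worst-Case Load Under Uncoded Prefetching Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shared-link coded caching in which each user requests files only from its own demand set. The demand sets, cache sizes and file sizes are arbitrary. We show that a linear program of polynomial size determines the optimal worst-case load under uncoded cache placement within a factor of 342, at the given cache sizes and with no additive term. For files of equal size, we then determine how much the restriction to uncoded placement can cost. With $K$ users and a largest cache of $M$ files, it costs a factor $O(\log(2+\min\{K,M\}))$. This order is attained even with equal caches. For each $M=4^h$, we construct demand sets for fewer than $M$ users such that a coded placement achieves load $1$, whereas every uncoded placement needs load at least $h/256$.

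## I. Introduction

Much network traffic consists of stored content that can be copied to the receivers before it is requested. Coded caching, due to Maddah-Ali and Niesen (MAN) [1], fills the caches during a *placement phase* so that one message in the *delivery phase* is useful to many receivers.

The problem is well understood when every user may request every file, the files have equal size, and the caches have equal size. The optimal load under uncoded placement is then known exactly [2], [3], and coded placement improves it by a factor of at most about 2 [4]. This paper asks what remains of these two facts when users have different interests.

### A. Coded Caching With Heterogeneous User Profiles

Wang and Peleato [5] considered equally sized groups of users, each interested in a common library and in a library of its own. Zhang *et al.* [6] compared the schemes of [5] with a cut-set bound. Brunero and Elia [7] then proved that splitting the caches between the two libraries is within a factor of 2 of optimal under uncoded placement. They proposed more complex profiles as a direction for further study, and their work is our starting point.

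Other structures have been treated individually. These include systems with two users [8], [9], symmetric demand sets under selfish placement [10], and demand sets arranged on a ring [11]. The last work notes that the general problem is open, and that the standard converse leads to a linear program of exponential size. For users with identical interests, unequal caches and unequal files were studied in [12] and [13], and a numerical design framework was given in [14].

The genie-aided converses in [7], [10], [11] average over demands and user orderings chosen to fit the symmetry of the model. General profiles have no such symmetry. It is also unclear which files should be treated as common, and to which users.

### B. Main Contributions

Our main result characterizes the optimal worst-case load under uncoded placement within a universal constant, for all demand sets, cache sizes and file sizes. The characterization is a linear program of polynomial size. Its primal solution specifies a superposition of MAN schemes. Its dual solution specifies a distribution over demands and user orderings, which replaces symmetric averaging in the converse.

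For files of equal size, we also show that coded placement reduces the worst-case load by a factor at most logarithmic in the smaller of the number of users and the largest cache size. A matching construction shows that the constant-factor comparison of [4] fails for general profiles, even with equal caches.

### C. Paper Outline

Section II describes the model and two known tools, and Section III states the results. Sections IV and V prove the characterization under uncoded placement. Section VI proves the converse for arbitrary placement, and Section VII gives the matching construction. Section VIII concludes.

### D. Notation

We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$. Logarithms are in base 2. For a set $\mathcal U$ of file indices, $W_{\mathcal U}=(W_n:n\in\mathcal U)$. Entropies and subfile sizes are measured in units of $B$ bits.

## II. System Model and Related Results

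A server holds $N$ independent, uniformly distributed files, where $W_n$ has $f_nB$ bits. It reaches $K$ users over a noiseless broadcast link. User $k$ has a nonempty *demand set* $\mathcal F_k\subseteq[N]$ and a cache of $M_kB$ bits. The numbers $f_n>0$ and $M_k\ge0$ are rational.

In the placement phase, user $k$ stores a function $Z_k$ of the library. This function may depend on files outside $\mathcal F_k$. In the delivery phase, a demand vector $\boldsymbol d\in\prod_k\mathcal F_k$ is announced and the server broadcasts a message of at most $RB$ bits. Each user $k$ must recover $W_{d_k}$ without error.

The optimal worst-case load $R^\star$ is the infimum of $R$ over all $B$ and all schemes. Unlike [7], we allow repeated requests, since general demand sets need not admit distinct ones.

**Definition 1 (Uncoded Prefetching).** A placement is *uncoded* if each $Z_k$ consists of a subset of the library bits. In this case, $W_{n,\mathcal T}$ denotes the bits of $W_n$ stored by exactly the users in $\mathcal T\subseteq[K]$. We write $R_{\rm u}^\star$ for the optimal worst-case load under uncoded placement, with no restriction on the delivery.

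### A. An Existing Achievable Scheme

**Lemma 1 ([1]).** *Let $\mathcal U$ be a set of files of unit size, and let $m\ge0$ be rational. Any number of users, each with memory $m$, can be served arbitrary requests from $\mathcal U$ with uncoded placement and load at most $|\mathcal U|/\max\{1,m\}$.*

Indeed, if $m\le1$ the server sends all of $\mathcal U$, and if $m\ge|\mathcal U|$ every user stores all of it. Otherwise, add fictitious users until their total number $K'$ makes $\tau=K'm/|\mathcal U|$ an integer. The MAN scheme then has load $(K'-\tau)/(\tau+1)\le|\mathcal U|/m$.

### B. A Genie-Aided Converse Bound

Fix an uncoded placement, a demand vector, and a sequence $k_1,\dots,k_q$ of distinct users. Say that $W_{n,\mathcal T}$ is *counted* if, for some $i$, we have $d_{k_i}=n$ and $\mathcal T\cap\{k_1,\dots,k_i\}=\emptyset$.

**Lemma 2 ([2], [3]).** *The load is at least the total size of the counted subfiles.*

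To see this, give a decoder the broadcast message and all uncounted subfiles. Any counted subfile stored by $k_i$ belongs to a file requested earlier in the sequence. By induction, the decoder recovers $Z_{k_i}$ and then $W_{d_{k_i}}$ for every $i$. It thus recovers all counted subfiles, which are independent of the uncounted ones.

## III. Main Results

Let $T=\lceil\log(N+1)\rceil$, and call the integers $t\in[0:T]$ *levels*. Define $\Lambda$ as the value of the following linear program in nonnegative variables:

$$
\Lambda=\min\ \sum_k r_k+\sum_{n}\sum_{t=0}^T2^{-t}y_{n,t} \tag{1}
$$

subject to

$$
u_{k,n}+r_k+v_{k,t}+y_{n,t}\ge f_n\qquad(k\in[K],\ n\in\mathcal F_k,\ t\in[0:T]), \tag{2}
$$

$$
\sum_{n\in\mathcal F_k}u_{k,n}+\sum_{t=0}^T2^tv_{k,t}\le M_k\qquad(k\in[K]). \tag{3}
$$

The program has $O(KN\log(N+1))$ variables and constraints. Up to constant factors, its variables have the following meaning. User $k$ stores an amount $u_{k,n}$ of $W_n$ outright and receives an amount $r_k$ individually. An amount $y_{n,t}$ of $W_n$ enters a MAN scheme with memory about $2^t$. The variable $v_{k,t}$ pays for the participation of user $k$ in schemes above level $t$.

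The first result is a converse, proved in Section IV.

**Theorem 1.** *For all demand sets, cache sizes and file sizes, the optimal worst-case load under uncoded placement satisfies $R_{\rm u}^\star\ge\Lambda/64$.*

The matching scheme is given in Section V.

**Theorem 2.** *For all demand sets, cache sizes and file sizes, a scheme with uncoded placement achieves load at most $16\Lambda/3$. Hence*

$$
\frac{\Lambda}{64}\le R_{\rm u}^\star\le\frac{16\Lambda}{3},
$$

*and this scheme is within a factor of 342 of optimal under uncoded placement.*

*Remark 1.* For the symmetric model of [5], the factor 2 of [7] is much sharper than ours, which we have not optimized. The content of Theorem 2 is that one constant serves every profile structure. In particular, once the uncoded placement is optimized, no delivery method, linear or not, gains more than a constant factor over superposed MAN schemes.

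The next two results, proved in Sections VI and VII, compare uncoded placement with arbitrary placement.

**Theorem 3.** *Suppose that $f_n=1$ for all $n$, and let $M=\max_kM_k$. For all demand sets and cache sizes,*

$$
R_{\rm u}^\star\le246\,\min\bigl\{4\log(16M+8),\ 24\lceil\log(K+1)\rceil+3\bigr\}\,R^\star .
$$

*Moreover, if every cache is enlarged by $\varepsilon M$ for a rational $\varepsilon\in(0,1]$, then an uncoded placement achieves load at most $984\log(128/\varepsilon)$ times the original $R^\star$.*

**Theorem 4.** *For every integer $h\ge1$, there is a system with files of unit size, equal caches of size $M=4^h$, and $K<M$ users, for which*

$$
R^\star\le1\qquad\text{and}\qquad R_{\rm u}^\star\ge h/256 .
$$

*Remark 2.* For files of equal size, the largest possible ratio $R_{\rm u}^\star/R^\star$ is therefore $\Theta(\log K)$ over systems with at most $K$ users. It is $\Theta(\log M)$ over systems with caches of at most $M$ files.

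## IV. Converse Bound Proof

### A. The Dual Program

The program (1)–(3) is feasible and bounded. By duality, there are numbers $\mu_k\ge0$ and $w_{k,n,t}\ge0$, with $w_{k,n,t}=0$ for $n\notin\mathcal F_k$, such that

$$
\Lambda=\sum_{k,n,t}f_nw_{k,n,t}-\sum_k\mu_kM_k \tag{4}
$$

and such that, for all values of the free indices,

$$
\sum_tw_{k,n,t}\le\mu_k,\qquad \sum_{n,t}w_{k,n,t}\le1, \tag{5}
$$

$$
\sum_nw_{k,n,t}\le2^t\mu_k,\qquad \sum_kw_{k,n,t}\le2^{-t}. \tag{6}
$$

Conversely, any such numbers satisfying (5) and (6) make the right-hand side of (4) a lower bound on $\Lambda$. We call $\mu_k$ the *price* of the memory of user $k$.

### B. A Random Demand Vector

Let $c=1/32$. Make all of the following choices independently. They are well defined by (5).

- User $k$ draws the *ticket* $(n,t)$ with probability $cw_{k,n,t}$, and no ticket with the remaining probability.
- Each pair $(k,n)$ draws a *mark* $\sigma_k(n)$. The mark equals $t$ with probability $w_{k,n,t}/\mu_k$, and equals $\infty$ with the remaining probability. If $\mu_k=0$, it equals $\infty$.

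A user $j$ holding a ticket of level $s$ *withdraws* if some other user holds a ticket $(n,t)$ with

$$
t\ge s\qquad\text{and}\qquad\sigma_j(n)\le\frac{s+t}{2}. \tag{7}
$$

This rule applies whether or not the other user withdraws.

A ticket holder that does not withdraw is *active*, and requests the file on its ticket. All other users request arbitrary files from their demand sets. We apply Lemma 2 to the active users, ordered by increasing level with ties broken arbitrarily.

The purpose of (7) is as follows. An early user may store much of a file that a later user requests, and so remove it from the bound. Rule (7) settles some of these conflicts by removing the early user, and tolerates the rest. Placing the threshold at the midpoint makes both kinds of loss geometric series, so neither grows with the number of levels.

### C. Lower Bounding the Probability That a Subfile Is Counted

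Let $P(n,\mathcal T)$ be the probability that $W_{n,\mathcal T}$ is counted.

**Lemma 3.** *For every $n\in[N]$ and $\mathcal T\subseteq[K]$,*

$$
64P(n,\mathcal T)+\sum_{j\in\mathcal T}\mu_j\ge\sum_{k,t}w_{k,n,t}. \tag{8}
$$

*Proof.* Define

$$
e=\sum_{j\in\mathcal T}\Bigl(\mu_j-\sum_tw_{j,n,t}\Bigr),
$$

which is nonnegative by (5). Fix a user $k\notin\mathcal T$ and a level $t$ with $w_{k,n,t}>0$ and $2^te\le2$. Condition on user $k$ holding the ticket $(n,t)$. This affects neither the other tickets nor the marks. We bound the probabilities of three bad events.

*1) Another user holds a ticket for file $n$.* By (6), this has probability at most $c\sum_{s\ge0}2^{-s}=2c$.

*2) User $k$ withdraws.* By (6), the expected number of files $n'$ with $\sigma_k(n')=i$ is at most $2^i$. Such a file causes a withdrawal only if another user holds a ticket for it of level at least $\max\{t,2i-t\}$. Using (6) again, the probability of withdrawal is at most

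$$
\sum_i2^i\cdot2c\,2^{-\max\{t,\,2i-t\}}=2c\sum_i2^{-|i-t|}\le6c .
$$

*3) Some $j\in\mathcal T$ is active with a level $s\le t$.* Since $k$ holds $(n,t)$, this requires $\sigma_j(n)>(s+t)/2$. User $j$ holds a ticket of level $s$ with probability at most $c2^s\mu_j$, independently of its marks. Furthermore, for $x\ge0$,

$$
\sum_{j\in\mathcal T}\mu_j\Pr[\sigma_j(n)>x]=e+\sum_{i>x}\sum_{j\in\mathcal T}w_{j,n,i}\le e+2^{-\lfloor x\rfloor}.
$$

The third event therefore has probability at most

$$
c\sum_{s=0}^t2^s\bigl(e+2^{-\lfloor(s+t)/2\rfloor}\bigr)\le c\,2^{t+1}e+c\sum_{g\ge0}2^{-\lfloor g/2\rfloor}\le8c .
$$

The three bounds add up to $16c=1/2$. Hence, with probability at least $w_{k,n,t}/64$, user $k$ holds $(n,t)$ and no bad event occurs. In that case $W_{n,\mathcal T}$ is counted. These outcomes are disjoint for different pairs $(k,t)$, because $k$ is then the only holder of a ticket for $n$. It follows that

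$$
64P(n,\mathcal T)\ge\sum_{t:\,2^te\le2}\ \sum_{k\notin\mathcal T}w_{k,n,t}.
$$

Every omitted level has $2^{-t}<e/2$. By (6), the omitted levels carry total weight at most $e$. Thus

$$
64P(n,\mathcal T)+e\ge\sum_{k\notin\mathcal T}\sum_tw_{k,n,t},
$$

which is (8) by the definition of $e$. ∎

### D. Lower Bounding $R_{\rm u}^\star$

Consider any scheme with uncoded placement and load $R$. Averaging Lemma 2 gives

$$
R\ge\sum_{n,\mathcal T}P(n,\mathcal T)\,|W_{n,\mathcal T}| .
$$

Multiply (8) by $|W_{n,\mathcal T}|$ and sum over $n$ and $\mathcal T$. The subfiles of $W_n$ have total size $f_n$, and those stored by user $k$ have total size at most $M_k$. Therefore

$$
64R+\sum_k\mu_kM_k\ge\sum_{k,n,t}f_nw_{k,n,t}.
$$

By (4), this says $64R\ge\Lambda$, which proves Theorem 1. ∎

## V. Order Optimality Proof

Take a rational optimal solution of (1)–(3). Identify the bits of $W_n$ with positions $\theta\in(0,f_n]$.

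At position $\theta$, call user $k$ *individual* if $\theta\le2r_k$. Otherwise, its *level at $\theta$* is the least $t\in[0:T]$ such that $\theta>2r_k+2v_{k,t}$. If there is no such $t$, its level is $T+1$. Define

$$
m_t=\frac{2^t-1}{2}\quad(t\le T+1),\qquad \mathcal U_t(\theta)=\{n:\theta\le\min(f_n,2y_{n,t})\}\quad(t\le T).
$$

The range of positions splits into finitely many intervals with rational endpoints, on each of which these objects are constant and each file is either present or absent. We treat every interval as a separate library of equal-size files. All the required splittings are possible for a suitable $B$.

### A. Placement Phase

User $k$ first stores the last $\min\{u_{k,n},f_n\}$ units of every file $n\in\mathcal F_k$.

In each interval and for each $t\le T$, the users of level $t$ apply Lemma 1 to $\mathcal U_t(\theta)$, with memory $m_t$ per unit length. Users of level $T+1$ store the interval from every file. This costs at most $N\le m_{T+1}$ per unit length.

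The positions at which user $k$ has a level greater than $t$ have total length at most $2v_{k,t}$. Since $m_\ell=\frac12\sum_{t<\ell}2^t$, the total memory used is at most

$$
\sum_{n\in\mathcal F_k}u_{k,n}+\sum_t2^tv_{k,t}\le M_k .
$$

### B. Delivery Phase

In each interval, the server sends every individual user its requested segment. It then carries out the delivery of Lemma 1 for each level.

Suppose that user $k$ requests $W_n$, has level $t\le T$ at a position $\theta$ of this file, and did not store that position outright. By (2),

$$
\theta\le f_n-u_{k,n}\le r_k+v_{k,t}+y_{n,t}<\theta/2+y_{n,t}.
$$

Thus $n\in\mathcal U_t(\theta)$, and the position is delivered.

For every $t\ge0$ we have $1/\max\{1,m_t\}\le\frac83 2^{-t}$. File $n$ belongs to $\mathcal U_t(\theta)$ on a set of length at most $2y_{n,t}$. The load is therefore at most

$$
2\sum_kr_k+\frac{16}{3}\sum_{n,t}2^{-t}y_{n,t}\le\frac{16}{3}\Lambda .
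$$

Together with Theorem 1 and $64\cdot16/3<342$, this proves Theorem 2. ∎

## VI. Converse Bound Proof for Arbitrary Placement

Throughout this section, $f_n=1$ and $M=\max_kM_k$. Coded caches cannot be analyzed bit by bit, so we use an entropy argument in which each user requests a list of files in turn. We first replace the fractional dual solution by one set of files per user.

### A. Admissible Families

**Definition 2.** Prices $\mu_k\ge0$ and sets $\mathcal A_k\subseteq\mathcal F_k$ form an *admissible family* if, for every nonempty $\mathcal U\subseteq[N]$ and every integer $a\ge1$, some $n\in\mathcal U$ satisfies

$$
\sum_{k:\ n\in\mathcal A_k,\ |\mathcal A_k\cap\mathcal U|\ge a}\mu_k\le\frac1a . \tag{9}
$$

Taking $\mathcal U=\mathcal A_k$ and $a=|\mathcal A_k|$ shows that $\mu_k|\mathcal A_k|\le1$.

Let $L=\lfloor2M\rfloor+1$, and define

$$
\Psi=\sup\ \sum_k\mu_k\bigl(|\mathcal A_k|-M_k\bigr),
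$$

where the supremum is over admissible families with $|\mathcal A_k|\le4L$ for every $k$.

### B. Upper Bounding $\Lambda$

**Lemma 4.** *We have $\Lambda\le46\Psi$. Hence the scheme of Theorem 2 has load at most $246\Psi$.*

The proof approximates a Lagrangian relaxation while preserving its multipliers, in the spirit of [15].

*Proof.* Choose a maximal collection of pairwise disjoint sets of $L$ files, each contained in the demand set of a different user. Call these users *selected*. Let $q$ be their number, and let $\mathcal U_0$ be the union of their sets. By maximality, every other demand set has fewer than $L$ files outside $\mathcal U_0$. Giving price $1/L$ to the selected users and price zero to all others yields an admissible family. Since $L>2M$, we obtain $q\le2\Psi$.

Let $\nu_k\ge0$ be optimal multipliers for (3). Every nonnegative solution of (2), with objective value $\rho$ and with left-hand side $m_k$ in (3), satisfies

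$$
\Lambda\le\rho+\sum_k\nu_k(m_k-M_k). \tag{10}
$$

Set $\mu_k=\min\{\nu_k/36,1/2\}$. For these prices, choose an inclusion-maximal admissible family with all $|\mathcal A_k|\le4L$. Divide the users into three classes:

- A user is *individual* if it is selected or if $\mu_k|\mathcal A_k|\ge1/4$.
- Any other user is *full* if $|\mathcal A_k|=4L$.
- The remaining users are *ordinary*.

An ordinary user $j$ satisfies $\mu_j(|\mathcal A_j|+1)\le1/2$. This follows from $\mu_j\le1/2$ if $\mathcal A_j$ is empty, and from $\mu_j|\mathcal A_j|<1/4$ otherwise.

*1) Consequences of maximality.* For each ordinary $j$ and each $n_0\in\mathcal F_j\setminus\mathcal A_j$, adding $n_0$ to $\mathcal A_j$ destroys admissibility. Fix a pair $(\mathcal U,a)$ for which (9) then fails at every $n\in\mathcal U$. Let $\mathcal S$ be the set of users whose sets contain at least $a$ files of $\mathcal U$ after the addition.

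The original family was admissible, so $n_0\in\mathcal U$ and $j\in\mathcal S$. Hence $a\le|\mathcal A_j|+1$ and $\mu_j\le1/(2a)$. *Flag* every pair $(k,n)$ with $k\in\mathcal S$ and $n\in\mathcal A_k\cap\mathcal U$, where $\mathcal A_k$ denotes the original set.

After doing this for all $(j,n_0)$, let $\mathcal B_k\subseteq\mathcal A_k$ be the set of files flagged for user $k$. Put

$$
b_k=|\mathcal B_k|,\qquad p_n=\sum_{k:\,n\in\mathcal B_k}\mu_k .
$$

For each triple $(\mathcal U,a,\mathcal S)$ above, every $k\in\mathcal S$ has $b_k+1\ge a$. Also, every $n\in\mathcal U$ has $p_n>1/a-\mu_j\ge1/(2a)$. Consequently, for every ordinary user $k$,

$$
(b_k+1)\,p_n>\tfrac12\qquad\text{for all }n\in\mathcal B_k\cup(\mathcal F_k\setminus\mathcal A_k). \tag{11}
$$

*2) A solution of (2).* Let $t_*=\lfloor\log L\rfloor$ and $t_k=\lfloor\log(1+b_k/2)\rfloor$. Set the following variables to one and all others to zero:

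- $y_{n,t}$, whenever $2^{-t}<8p_n$, and also whenever $n\in\mathcal U_0$ and $t\ge t_*$;
- $r_k$, for an individual user;
- $u_{k,n}$ for $n\in\mathcal F_k\setminus\mathcal U_0$, and $v_{k,t}$ for $t<t_*$, for a full user;
- $u_{k,n}$ for $n\in\mathcal A_k\setminus\mathcal B_k$, and $v_{k,t}$ for $t<t_k$, for an ordinary user.

Constraint (2) is immediate for individual and full users. For an ordinary user, $b_k+1<2^{t_k+2}$. By (11), every $n\in\mathcal F_k$ with $u_{k,n}=0$ then has $y_{n,t}=1$ for all $t\ge t_k$. So (2) holds for these users too.

*3) Its cost.* The memory $m_k$ is zero for individual users, at most $2L=|\mathcal A_k|/2$ for full users, and at most $|\mathcal A_k|-b_k/2$ for ordinary users. In every case, $|\mathcal A_k|-m_k\ge b_k/2$.

The variables $r_k$ cost at most $q+4\sum_k\mu_k(|\mathcal A_k|-m_k)$. The variables $y_{n,t}$ cost at most

$$
4q+16\sum_np_n=4q+16\sum_k\mu_kb_k .
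$$

Hence

$$
\rho\le5q+36\sum_k\mu_k\bigl(|\mathcal A_k|-m_k\bigr).
$$

If $\nu_k>36\mu_k$, then $\mu_k=1/2$. Such a user is individual or has $\mathcal A_k=\emptyset$, so $m_k=0$. Thus $\nu_k(m_k-M_k)\le36\mu_k(m_k-M_k)$ for every $k$. Substituting into (10) gives

$$
\Lambda\le5q+36\sum_k\mu_k\bigl(|\mathcal A_k|-M_k\bigr)\le46\Psi . \qquad\blacksquare
$$

### C. An Entropy Inequality

Fix an admissible family and any scheme with load $R$.

For each integer $t\ge0$, construct an order $\prec_t$ of the files from last to first. When $\mathcal U$ is the set of files not yet placed, put last among them a file satisfying (9) with $a=2^t$. This is a weighted form of the smallest-last order of [16].

Let $\mathcal E_{k,t}$ consist of the first $2^t-1$ files of $\mathcal A_k$ under $\prec_t$, or of all of $\mathcal A_k$ if it has fewer. By construction,

$$
\sum_{k:\ n\in\mathcal A_k\setminus\mathcal E_{k,t}}\mu_k\le2^{-t}\qquad\text{for every }n. \tag{12}
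$$

Put $\mathcal C_{k,t}=\bigcup_{i\le t}\mathcal E_{k,i}$. Then $|\mathcal C_{k,t}|\le2^{t+1}-2$, and $\mathcal C_{k,t}=\mathcal A_k$ once $2^t>|\mathcal A_k|$. Arrange $\mathcal A_k$ in a *list* of which every $\mathcal C_{k,t}$ is a prefix.

**Lemma 5.** *Let $\mathcal V\subseteq\mathcal V'\subseteq[N]$, and let $0\le t_0\le t_1$ be integers. Let $\mathcal K$ be a set of users with $\mathcal A_k\subseteq\mathcal V'$ and $|\mathcal A_k|<2^{t_1}$. For $j\le2^{t_1+1}$, let $X_j$ be the message for a demand vector in which each $k\in\mathcal K$ requests the $j$-th file of its list, if there is one. Define*

$$
Y_t=(X_1,\dots,X_{2^{t+2}}),\qquad \mathcal G_k=\mathcal C_{k,t_0}\cup(\mathcal A_k\cap\mathcal V).
$$

*Then*

$$
\sum_{k\in\mathcal K}\mu_k\bigl(|\mathcal A_k|-M_k-\min\{R,1\}|\mathcal G_k|\bigr)\le\sum_{t=t_0}^{t_1-1}2^{-t}I(W_{\mathcal V'};Y_t\mid W_{\mathcal V}). \tag{13}
$$

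*Proof.* Fix $k\in\mathcal K$. Decodability gives $H(W_n\mid Z_k)\le\min\{R,1\}$ for each $n\in\mathcal F_k$. Hence

$$
I(Z_k;W_{\mathcal G_k})\ge\bigl(1-\min\{R,1\}\bigr)|\mathcal G_k| . \tag{14}
$$

Let $\mathcal P_t=\mathcal C_{k,t}\cup\mathcal G_k$, so that $\mathcal P_{t_0}=\mathcal G_k$ and $\mathcal P_{t_1}=\mathcal A_k$. The pair $(Z_k,Y_t)$ determines the files in $\mathcal C_{k,t+1}$. Therefore

$$
H(Z_k\mid W_{\mathcal P_t},Y_t)=H(W_{\mathcal P_{t+1}}\mid W_{\mathcal P_t},Y_t)+H(Z_k\mid W_{\mathcal P_{t+1}},Y_t).
$$

Since the $Y_t$ are nested, iterating this identity gives

$$
H(Z_k\mid W_{\mathcal G_k})\ge|\mathcal A_k|-|\mathcal G_k|-\sum_{t=t_0}^{t_1-1}\delta_{k,t},
\qquad \delta_{k,t}=I(W_{\mathcal P_{t+1}};Y_t\mid W_{\mathcal P_t}).
$$

Adding (14) and using $H(Z_k)\le M_k$, we obtain

$$
|\mathcal A_k|-M_k-\min\{R,1\}|\mathcal G_k|\le\sum_{t=t_0}^{t_1-1}\delta_{k,t}. \tag{15}
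$$

We now argue as in the chain-rule proof of Shearer's inequality. Let $\mathcal V_n$ be the union of $\mathcal V$ and the files of $\mathcal V'$ that precede $n$ under $\prec_t$. Then

$$
\delta_{k,t}\le I\bigl(W_{\mathcal A_k};Y_t\mid W_{\mathcal E_{k,t}\cup(\mathcal A_k\cap\mathcal V)}\bigr)\le\sum_{n\in\mathcal A_k\setminus\mathcal E_{k,t}}I(W_n;Y_t\mid W_{\mathcal V_n}).
$$

The first step uses $\mathcal E_{k,t}\cup(\mathcal A_k\cap\mathcal V)\subseteq\mathcal P_t\subseteq\mathcal P_{t+1}\subseteq\mathcal A_k$. The second expands along $\prec_t$, in which $\mathcal E_{k,t}$ is an initial segment of $\mathcal A_k$. It also uses the fact that conditioning on further independent files cannot decrease the information that $Y_t$ carries about $W_n$.

By (12) and the chain rule,

$$
\sum_{k\in\mathcal K}\mu_k\delta_{k,t}\le2^{-t}I(W_{\mathcal V'};Y_t\mid W_{\mathcal V}).
$$

Combining this with (15) proves (13). ∎

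### D. Lower Bounding $R^\star$

Each term on the right-hand side of (13) is at most $2^{-t}H(Y_t)\le4R$. We apply Lemma 5 in three ways.

*1) Dependence on $M$.* Take all users, $\mathcal V=\emptyset$, $\mathcal V'=[N]$, $t_0=0$ and $t_1=\lfloor\log(8M+4)\rfloor+1$. Every $\mathcal G_k$ is empty, so

$$
\Psi\le4\log(16M+8)\,R. \tag{16}
$$

*2) Enlarged caches.* Let $\Psi'$ be the value of $\Psi$ for the cache sizes $M_k+\varepsilon M$. The families defining it have $|\mathcal A_k|\le16M+4$. Apply Lemma 5 to the original scheme as in the first case, but with

$$
t_0=\lfloor\log(1+\varepsilon M/2)\rfloor,\qquad t_1=\lfloor\log(16M+4)\rfloor+1 .
$$

Then $|\mathcal G_k|\le\varepsilon M$ and $t_1-t_0\le\log(128/\varepsilon)$. Hence

$$
\Psi'\le4\log(128/\varepsilon)\,R. \tag{17}
$$

*3) Dependence on $K$.* Here we add up bounds that involve different numbers of messages, an idea used for multi-level caching in [17].

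Let $\kappa=\lceil\log(K+1)\rceil$. For $i\ge0$, let *band* $i$ consist of the users with $2^{i\kappa}\le|\mathcal A_k|<2^{(i+1)\kappa}$. Users with empty sets contribute nonpositive terms to $\Psi$ and can be ignored. Let $\mathcal V^{(i)}$ be the union of the sets $\mathcal A_k$ over bands $i,i-3,i-6,\dots$, with $\mathcal V^{(i)}=\emptyset$ for $i<0$.

We apply Lemma 5 to band $i$ with

$$
\mathcal V=\mathcal V^{(i-3)},\quad\mathcal V'=\mathcal V^{(i)},\quad t_0=\max\{0,(i-1)\kappa\},\quad t_1=(i+1)\kappa .
$$

Since $|\mathcal V^{(i-3)}|\le K2^{(i-2)\kappa}$, we have $|\mathcal G_k|\le3\cdot2^{(i-1)\kappa}\le3|\mathcal A_k|/K$. As $\mu_k|\mathcal A_k|\le1$, the terms involving $\mathcal G_k$ total at most $3R$ over all bands.

It remains to choose the messages. Let $\ell_i=2^{(i+1)\kappa+1}$. For $x\in[0,1)$, let $X(x)$ be the message for the following demand vector. For every $i$, each user of band $i$ requests entry $\lfloor x\ell_i\rfloor+1$ of its list. A user without such an entry requests a fixed file from its demand set.

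For each offset $z\in[0,1)$, the messages $X((j+z)/\ell_i)$, $0\le j<\ell_i$, satisfy the hypothesis of Lemma 5 for band $i$. Let $Y_{i,t}(z)$ consist of the first $2^{t+2}$ of them, and define

$$
g_{i,t}(\mathcal V)=2^{-t}\int_0^1H\bigl(Y_{i,t}(z)\mid W_{\mathcal V}\bigr)\,dz\ \in[0,4R].
$$

Averaged over $z$, the right-hand side of (13) for band $i$ equals

$$
\sum_{t=t_0}^{t_1-1}\Bigl(g_{i,t}(\mathcal V^{(i-3)})-g_{i,t}(\mathcal V^{(i)})\Bigr). \tag{18}
$$

With $Q=2^{3\kappa}$, the collection $Y_{i+3,t+3\kappa}(z)$ is the union of the collections $Y_{i,t}((a+z)/Q)$ for $a\in[0:Q-1]$. Subadditivity of entropy gives

$$
g_{i+3,t+3\kappa}(\mathcal V)\le g_{i,t}(\mathcal V)\qquad\text{for every }\mathcal V.
$$

Now sum (18) over all bands. For fixed values of $i\bmod3$ and $t-i\kappa$, the terms telescope to at most $4R$. There are $6\kappa$ such pairs of values, so

$$
\Psi\le(24\kappa+3)R. \tag{19}
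$$

Theorem 3 follows from Lemma 4, (16), (17) and (19) by taking the infimum over all schemes. ∎

## VII. Separation Proof

### A. The Demand Sets

Let $M=4^h$. There are $M$ *common* files, indexed by $[M]$. For each $j\in[h+1:2h]$, partition $[M]$ into intervals of length $2^j$. Assign $2M/2^j$ users of *type* $j$ to each interval, and put

$$
\Delta_j=\frac{4^j}{4M}.
$$

This is a positive integer, and $\Delta_j\le2^j/4$.

The demand set of a user of type $j$ consists of its interval and of $M+\Delta_j-2^j\le M$ *private* files that no other user wants. It thus exceeds the cache size $M$ by exactly $\Delta_j$ files. There are $2M^2/4^j$ users of type $j$, so $K<2M/3$.

### B. Lower Bounding $R_{\rm u}^\star$

Since $N>M$, we have $T\ge2h+1$. Give every user the price $\mu=1/(2M)$. For a user $k$ of type $j$, set $w_{k,n,j}=\mu$ for each file in its interval, and $w_{k,n,2h+1}=\mu$ for each of its private files. Set all other weights to zero.

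Conditions (5) hold because $|\mathcal F_k|\le2M$. The first condition in (6) holds because the user has $2^j$ files at level $j$ and at most $M$ files at level $2h+1$. For the second, a common file has weight $(2M/2^j)\mu=2^{-j}$ at level $j$, and a private file has weight $2^{-(2h+1)}$.

Weak duality now gives

$$
\Lambda\ge\sum_{j=h+1}^{2h}\frac{2M^2}{4^j}\cdot\frac{\Delta_j}{2M}=\frac h4 .
$$

By Theorem 1, $R_{\rm u}^\star\ge h/256$.

### C. A Scheme With Coded Placement

For each type, we use the MAN scheme with the roles of caches and messages exchanged. This exchange is known from demand-private caching [18], [19]. Here it lets a user decode any common file in its demand set from one small piece of *each* file in its interval. The pieces that different types need from the same file can then share one transmission.

Divide every common file into disjoint layers of sizes $\eta_j=2^j/(2M)$, $j\in[h+1:2h]$, and a remainder. This is possible because $\sum_j\eta_j<1$.

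Let $\mathcal D_j$ be the set of vectors $\boldsymbol e$ that assign to each user $k$ of type $j$ a file $e_k$ in its interval. The number $\tau_j=2|\mathcal D_j|/2^j$ is an integer smaller than $|\mathcal D_j|$. Split layer $j$ of each common file $W_n$ into equal pieces $W^j_{n,\mathcal S}$, indexed by the subsets $\mathcal S\subseteq\mathcal D_j$ of size $\tau_j$.

*1) Placement Phase.* A user $k$ of type $j$ stores its private files, and stores the files in its interval except for their layer $j$. In place of that layer, it stores

$$
\bigoplus_{\boldsymbol e\in\mathcal S'}W^j_{e_k,\,\mathcal S'\setminus\{\boldsymbol e\}}\qquad\text{for all }\mathcal S'\subseteq\mathcal D_j\text{ with }|\mathcal S'|=\tau_j+1 . \tag{20}
$$

These sums have total size

$$
\eta_j\,\frac{|\mathcal D_j|-\tau_j}{\tau_j+1}\le\eta_j2^{j-1}.
$$

Compared with storing its whole demand set, the user saves at least $\eta_j2^{j-1}=\Delta_j$. Its cache therefore has size at most $M$.

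*2) Delivery Phase.* A request for a private file needs no transmission, so replace it by an arbitrary request in the user's interval. Let $\boldsymbol d^j\in\mathcal D_j$ be the resulting requests of type $j$.

For each common file $n$, let $X_{n,j}$ be the concatenation of the pieces $W^j_{n,\mathcal S}$ with $\boldsymbol d^j\in\mathcal S$. Its size is $\eta_j\tau_j/|\mathcal D_j|=1/M$, for every $j$. The server broadcasts

$$
\bigoplus_{j=h+1}^{2h}X_{n,j}\qquad\text{for each }n\in[M].
$$

The total load is $1$.

A user $k$ of type $j$ knows every other layer of the files in its interval. It therefore obtains $X_{n,j}$ for every $n$ in that interval. This supplies the pieces of its requested file whose index contains $\boldsymbol d^j$.

For an index $\mathcal S$ that does not contain $\boldsymbol d^j$, the user takes (20) with $\mathcal S'=\mathcal S\cup\{\boldsymbol d^j\}$. The term with $\boldsymbol e=\boldsymbol d^j$ is the desired piece. Every other term belongs to a file in the user's interval and has an index containing $\boldsymbol d^j$, so it is already known and can be cancelled.

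Hence $R^\star\le1$, which completes the proof of Theorem 4. ∎

## VIII. Conclusion

For arbitrary demand sets, cache sizes and file sizes, one linear program of polynomial size gives the optimal worst-case load under uncoded placement within a universal constant. For files of equal size, coded placement can improve on this load by a logarithmic factor, and by no more.

We have not determined the best constant in Theorem 2, nor whether Theorem 3 extends to unequal file sizes. It would also be useful to identify the profile structures for which uncoded placement stays within a constant factor of the unrestricted optimum.

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[2] K. Wan, D. Tuninetti, and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, 2020.

[3] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, 2018.

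[4] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, 2019.

[5] S. Wang and B. Peleato, "Coded caching with heterogeneous user profiles," in *Proc. IEEE ISIT*, 2019.

[6] C. Zhang, S. Wang, V. Aggarwal, and B. Peleato, "Coded caching with heterogeneous user profiles," arXiv:2201.10646.

[7] F. Brunero and P. Elia, "On the optimality of coded caching with heterogeneous user profiles," arXiv:2210.06066.

[8] C.-H. Chang and C.-C. Wang, "Coded caching with heterogeneous file demand sets—The insufficiency of selfish coded caching," in *Proc. IEEE ISIT*, 2019.

[9] C.-H. Chang, C.-C. Wang, and B. Peleato, "On coded caching for two users with overlapping demand sets," in *Proc. IEEE ICC*, 2020.

[10] F. Brunero and P. Elia, "Unselfish coded caching can yield unbounded gains over symmetrically selfish caching," arXiv:2109.04807.

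[11] K. Wan, M. Cheng, M. Kobayashi, and G. Caire, "On the optimal memory-load tradeoff of coded caching for location-based content," arXiv:2109.06016.

[12] S. Wang, W. Li, X. Tian, and H. Liu, "Coded caching with heterogenous cache sizes," arXiv:1504.01123.

[13] J. Zhang, X. Lin, C.-C. Wang, and X. Wang, "Coded caching for files with distinct file sizes," in *Proc. IEEE ISIT*, 2015.

[14] A. M. Daniel and W. Yu, "Optimization of heterogeneous coded caching," arXiv:1708.04322.

[15] K. Jain and V. V. Vazirani, "Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation," *J. ACM*, 2001.

[16] D. W. Matula and L. L. Beck, "Smallest-last ordering and clustering and graph coloring algorithms," *J. ACM*, 1983.

[17] J. Hachem, N. Karamchandani, and S. Diggavi, "Coded caching for multi-level popularity and access," arXiv:1404.6563.

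[18] V. R. Aravind, P. Sarvepalli, and A. Thangaraj, "Subpacketization in coded caching with demand privacy," arXiv:1909.10471.

[19] Q. Lu, N. Liu, W. Kang, and C. Li, "Demand private coded caching: Small cache size," arXiv:2504.18242.
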